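# Coverage of approximate confidence distribution computing: A short proof, with two tacit hypotheses made explicit

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Thornton and Xie (2017) justify approximate confidence distribution computing (ACC) in two steps. A matching principle turns agreement between a simulated law and a sampling law into frequentist coverage. A Bernstein–von Mises type theorem then verifies this agreement for smooth, log-concave summary likelihoods. We give short, self-contained proofs of both. The second theorem is false under its ten listed assumptions alone. We prove it after adding two conditions that its original proof uses: the observed information converges, and the proposal is locally flat and bounded. Its assumption on the Fisher information is read on the per-observation scale, jointly in the parameter and the sample size. Both normal limits then come from one Taylor inequality, with no central limit theorem, M-estimation theorem or contiguity assumption. The simulated law converges in total variation in probability, and almost surely when the hypotheses hold almost surely.

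**KEY WORDS:** Approximate Bayesian computing; Bernstein–von Mises theorem; Confidence distribution; Convexity; Fisher information.

## 1. Introduction

Approximate Bayesian computing (ABC) replaces evaluation of a likelihood by simulation. A parameter value is kept when data simulated from it have a summary close to the observed one. If the summary is not sufficient, the retained values need not resemble draws from the full posterior. Thornton and Xie (2017), henceforth TX, observed that these values can still yield valid confidence regions, even when they are proposed from a data-dependent distribution.

The guarantee in TX consists of a general matching principle (their Theorem 1) and its large-sample verification (their Theorem 2). We prove both and keep their numbering. The first takes only a few lines. Almost all of the work, and of our simplification, lies in the second.

### 1.1 Confidence Distributions and ACC

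A confidence distribution (CD) is a data-dependent distribution on the parameter space that supplies confidence regions at every level (Xie and Singh, 2013). It is an asymptotic CD if the levels are correct in the limit. As in TX, deriving a CD from ACC means obtaining such regions from the law of the retained draws.

The algorithm draws $\theta^*$ from a proposal $r_n$, simulates a summary $S_n^*$ under $\theta^*$, and keeps $\theta^*$ if $\rho(S_n^*,s_{\rm obs})\le\varepsilon$. If $f_n(s;\theta)$ is the density of the summary, a retained value $\theta_{\rm ACC}$ has density proportional to

$$r_n(\theta)\int_{\rho(s,s_{\rm obs})\le\varepsilon}f_n(s;\theta)\,ds. \tag{1}$$

The large-sample argument of TX concerns the zero-tolerance law, whose density is proportional to $r_n(\theta)f_n(s_{\rm obs};\theta)$. We work with the same law. We also justify the passage $\varepsilon\to0$ when $f_n$ is continuous in $s$.

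### 1.2 Related Work

TX prove their two normal limits separately. For the estimator they refer to a theorem of Serfling (1980) on sums of independent, identically distributed (IID) estimating functions. The score of a summary statistic is generally not such a sum. For the retained draws they adapt the Bernstein–von Mises proof in Ghosh et al. (2007). The later treatment of Thornton, Li and Xie (2022) has different hypotheses, which include a central limit theorem for the summary.

The shortest related argument we know is that of Hjort and Pollard (1993, Section 4). They treat IID data and a fixed prior, using a convexity lemma, an argmin lemma and the central limit theorem. The localization of the maximizer and the exponential envelope in our Lemma 2 are their ideas. Miller (2021) and Brunel (2026) also use convexity to obtain total variation limits with a fixed prior.

That a quadratic log-likelihood forces normality without independence is an idea of Le Cam; see Geyer (2012). We borrow the moment generating function calculation presented there. Its asymptotic form needs control under nearby parameter values. Sweeting (1980) obtains this from assumptions that are uniform in the parameter, and Geyer (2012, Section 4.4) builds contiguity into his assumed limit.

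The step we have not found elsewhere removes this requirement. A Cramér–Rao type inequality shows that the probability that the quadratic approximation fails is, up to explicit corrections, log-convex in the local parameter. Since this probability is small at the true value, it is small nearby.

### 1.3 Notation and Outline

The parameter space is $\mathcal P\subset\mathbb R^p$, the true value is $\theta_0$, and $\mathcal P_0\subset\mathcal P$ is the open ball of radius $\delta$ about $\theta_0$. Write $\ell_n(\theta)=\log f_n(S_n;\theta)$ and let $\tilde\theta_S$ be its maximizer. The proposal $r_n$ is a probability density, which may depend on all the data, or a positive constant. The metric $\rho$ induces the usual topology.

We use $P$ for sampling probability under $\theta_0$ and $P^*$ for simulation probability given the data. The symbol $E[X;D]$ means $E[X\mathbb 1_D]$. Objects that fail to exist on an exceptional event are defined there arbitrarily.

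Section 2 states the results, Section 3 gives the counterexamples, and Section 4 discusses scope. The proofs are in the Appendix.

## 2. Frequentist Guarantees for ACC

For real-valued mappings $V$ and $W$, let

$$G^*(t)=P^*\{V(\theta_{\rm ACC},S_n)\le t\},\qquad G(t)=P\{W(\theta_0,S_n)\le t\}.$$

For $\alpha\in(0,1)$, the ACC region is

$$\Gamma_\alpha=\{\theta:W(\theta,S_n)\le q_\alpha\},\qquad q_\alpha=\inf\{t:G^*(t)\ge1-\alpha\}.$$

Put $\Delta=\sup_t|G^*(t)-G(t)|$, and let $j$ be the largest jump of $G$.

**THEOREM 1:** *If $G^*=G$ and $G$ is continuous, then $P(\theta_0\in\Gamma_\alpha)=1-\alpha$ for every $\alpha$. In general, for every sample size, every tolerance and every $\gamma\ge0$,*

$$|P(\theta_0\in\Gamma_\alpha)-(1-\alpha)|\le\gamma+j+P(\Delta>\gamma). \tag{2}$$

*Hence the coverage tends to $1-\alpha$ along any limit in $\varepsilon$ or $n$ for which $j\to0$ and $\Delta\to0$ in probability.*

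Continuity of $G$ is implicit in TX, who use the probability integral transform. It cannot be dropped, since $V=W=0$ gives coverage one.

### 2.1 Matching at the Maximizer of the Summary Likelihood

The ten assumptions of TX are as follows.

1. $\mathcal P$ is open and convex (an open interval in TX).
2. The set $\{s:f_n(s;\theta)>0\}$ does not depend on $\theta$.
3. The Hessian of $\ell_n$ exists and is negative definite on $\mathcal P_0$.
4. The identity $\int f_n(s;\theta)\,ds=1$ may be differentiated twice under the integral.
5. The score is monotone, that is, $\ell_n$ is concave on $\mathcal P$, and the score is continuous on $\mathcal P_0$.
6. The expected score has a unique sign change in $\mathcal P_0$ and a nonzero derivative at $\theta_0$.
7. The information $I_n(\theta)=n^{-1}E_\theta[\nabla\ell_n(\theta)\nabla\ell_n(\theta)^T]$ is finite on $\mathcal P_0$ and continuous at $\theta_0$, in the sense that $I_n(\theta)\to I$ as $(n,\theta)\to(\infty,\theta_0)$.
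8. $\ell_n\in C^3(\mathcal P_0)$, and its third derivatives are bounded by $nM_n$, where $M_n=O_p(1)$.
9. $r_n$ is continuous on $\mathcal P_0$ and $r_n(\theta_0)$ has a nonzero, possibly infinite, limit.
10. Almost surely, $e^{\ell_n(\theta)}/r_n(\theta_0)$ tends to infinity at $\theta=\theta_0$ and to zero for $\theta\notin\mathcal P_0$.

TX write the information as a matrix $I_S$ free of $n$ and use its inverse as the covariance on the $\sqrt n$ scale. Assumption 7 spells out this convention. When $I_n$ is free of $n$, it is ordinary continuity at $\theta_0$.

The original proof also uses the following two conditions.

**Condition A.** The matrix $I$ is positive definite, and $-n^{-1}\nabla^2\ell_n(\theta_0)\to I$ in probability.

**Condition B.** For each $t$, the ratio $w_n(t)=r_n(\tilde\theta_S+t/\sqrt n)/r_n(\theta_0)$ tends to one in probability. Moreover, $\sup_{\mathcal P_0}r_n/r_n(\theta_0)=O_p(1)$.

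In proving their Lemma 1, TX assert that $\tilde\theta_S$ and the observed information at $\tilde\theta_S$ are consistent. With Assumption 8, this gives the limit in Condition A. The last dominated convergence step in their Lemma 2 treats $w_n$ as bounded and tending to one, which is Condition B. Section 3 shows that the theorem fails if either condition is omitted.

We say that the hypotheses hold *almost surely* if the limits and bounds in Assumptions 8 and 9 and Conditions A and B hold with probability one. This is how TX use them to reach their probability-one conclusion.

**LEMMA 1:** *Under Assumptions 1, 2, 4, 7 and 8 and Condition A, $n^{-1/2}\nabla\ell_n(\theta_0)\to N(0,I)$ in distribution.*

**LEMMA 2:** *Under Assumptions 1, 2, 5, 8 and 9 and Conditions A and B, the zero-tolerance law satisfies*

$$\sup_{H\ \mathrm{Borel}}\left|P^*\{\sqrt n(\theta_{\rm ACC}-\tilde\theta_S)\in H\}-N(0,I^{-1})(H)\right|\to0 \tag{3}$$

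*in probability. The convergence is almost sure if the hypotheses hold almost surely.*

**THEOREM 2:** *Suppose that Assumptions 1–10 and Conditions A and B hold.*

*(i) The sampling law of $\sqrt n(\tilde\theta_S-\theta_0)$ converges weakly to $N(0,I^{-1})$. The zero-tolerance conditional law of $\sqrt n(\theta_{\rm ACC}-\tilde\theta_S)$ has the same limit, in the sense of Lemma 2.*

*(ii) Let $V=W=g(\theta-\tilde\theta_S)$, where $g$ is a norm or a nonzero linear functional. At zero tolerance, $P(\theta_0\in\Gamma_\alpha)\to1-\alpha$ for every $\alpha$, so ACC yields an asymptotic CD.*

*(iii) If $f_n(s;\theta)$ is continuous in $s$, the corresponding regions computed from (1) satisfy*

$$\lim_{n\to\infty}\limsup_{\varepsilon\to0}|P(\theta_0\in\Gamma_\alpha)-(1-\alpha)|=0.$$

Assumptions 3, 6 and 10 are not used in the proof.

## 3. Examples

Both examples have $\mathcal P=\mathbb R$, $\theta_0=0$ and $\delta=1/2$. In each, $\ell_n$ is a concave quadratic and Assumptions 1–9 are immediate. Assumption 10 follows from the law of the iterated logarithm.

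**Example 1 (Condition A cannot be omitted):** Observe $U\sim{\rm Unif}(1,2)$ and, given $U$, an IID sample from $N(\theta,1/U)$. Take $S_n=(U,\bar X)$ and let $r_n$ be uniform on $(-1,1)$. Then $I_n\equiv3/2$, $\tilde\theta_S=\bar X$, and Condition B holds. The conditional law of $\sqrt n(\theta_{\rm ACC}-\bar X)$ tends to the random law $N(0,1/U)$. The sampling law of $\sqrt n\bar X$ is a fixed scale mixture, so the two do not match.

**Example 2 (Condition B cannot be omitted):** Let $S_n=\bar X$ for an IID $N(\theta,1)$ sample, so that Condition A holds. Take

$$r_n(\theta)\propto\{1+\psi(\sqrt n\theta)\}\mathbb 1\{|\theta|<1\},\qquad\psi(x)=x^2e^{-x^2}.$$

Here $r_n(\theta)/r_n(0)\to1$ for every fixed $\theta\in\mathcal P_0$. Apart from a negligible truncation, however, the conditional density of $\sqrt n(\theta_{\rm ACC}-\bar X)$ is proportional to

$$e^{-t^2/2}\{1+\psi(\sqrt n\bar X+t)\}.$$

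This is not the standard normal density for any value of $\sqrt n\bar X$. Since $\sqrt n\bar X\sim N(0,1)$ for every $n$, the Kolmogorov distance between the conditional and sampling laws converges in distribution to a strictly positive random variable.

## 4. Discussion

Both limits come from inequality (4) below. Centered at $\theta_0$ and integrated over the data, it gives the sampling law. Centered at $\tilde\theta_S$ and integrated over the parameter, it gives the law of the retained draws. Concavity supplies a single envelope for all tails, which is why Assumption 10 is unnecessary.

We let the tolerance vanish before the sample size grows. We do not treat the tolerance rates or the regression adjustment of Thornton, Li and Xie (2022).

## Appendix

**Proof of Theorem 1.** If $G^*=G$, then $q_\alpha=G^{-1}(1-\alpha)$ is not random. The coverage is therefore $G(q_\alpha)$, which equals $1-\alpha$ for continuous $G$.

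The general case is a quantile comparison familiar from the bootstrap literature; see Romano and Shaikh (2012). On $\{\Delta\le\gamma\}$,

$$G^{-1}(1-\alpha-\gamma)\le q_\alpha\le G^{-1}(1-\alpha+\gamma).$$

Both endpoints are nonrandom, and $y\le G(G^{-1}(y))\le y+j$ for $0<y<1$. This proves (2). If a level falls outside $(0,1)$, the corresponding side of (2) is trivial. ∎

**The Taylor inequality.** After an affine change of parameter, and after shrinking $\mathcal P_0$, we may assume $\theta_0=0$ and $I={\rm Id}$. Throughout, $n$ is large. Put

$$\Lambda_n(h)=\ell_n(h/\sqrt n)-\ell_n(0),\qquad Z_n=\nabla\Lambda_n(0),\qquad \eta_n=\sup_{|h|\le n^{1/4}}\|\nabla^2\Lambda_n(h)+{\rm Id}\|,$$

where the norm is the operator norm and $\Lambda_n=-\infty$ outside $\sqrt n\,\mathcal P$. By Assumption 8,

$$\eta_n\le\|n^{-1}\nabla^2\ell_n(0)+{\rm Id}\|+O(M_nn^{-1/4}).$$

Condition A now gives $\eta_n\to0$ in probability, and almost surely if the hypotheses hold almost surely. Whenever $|x|,|x+t|\le n^{1/4}$, Taylor's theorem gives

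$$\left|\Lambda_n(x+t)-\Lambda_n(x)-t^T\nabla\Lambda_n(x)+\tfrac12|t|^2\right|\le\tfrac12\eta_n|t|^2. \tag{4}$$

**Proof of Lemma 1.** Choose positive constants $d=d_n\to0$ such that $D_n=\{\eta_n\le d\}$ has probability tending to one. By Assumption 7, we may also require $I_n(\theta)\le(1+d){\rm Id}$ for $|\theta|\le3/\sqrt n$.

Fix a unit vector $v$, and let $P_u,E_u$ refer to $\theta=uv/\sqrt n$. Write

$$Y=v^TZ_n,\qquad\lambda(u)=\Lambda_n(uv),\qquad b(u)=P_u(D_n^c).$$

Assumption 2 and (4) at $x=0$ give

$$1-b(u)=E_0[e^{\lambda(u)};D_n]=e^{-u^2/2+O(d)}E_0[e^{uY};D_n],\qquad|u|\le4. \tag{5}$$

We know that $b(0)\to0$, and we show that $b(u)\to0$ for $|u|\le1$.

The first expectation in (5) may be differentiated twice for $|u|<3$. Indeed, on $D_n$ the first two derivatives of $e^\lambda$ are bounded by a constant times $e^{4|Y|}$, which is integrable on $D_n$ by (5). Assumption 4 gives $E_u\lambda'=0$, so

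$$b'=E_u[\lambda';D_n^c],\qquad b''=-E_u[(\lambda')^2+\lambda'';D_n].$$

Since $E_u(\lambda')^2\le1+d$, and $\lambda''\le-(1-d)$ on $D_n$,

$$E_u[(\lambda')^2;D_n^c]\le1+d+b''-(1-d)(1-b)\le b''+b+2d.$$

Set $c=b+2d>0$. By the Cauchy–Schwarz inequality,

$$(c')^2\le b\,E_u[(\lambda')^2;D_n^c]\le c\,(c''+c).$$

This says that $(\log c)''\ge-1$, so $\log c(u)+u^2/2$ is convex. For $|u|\le1$ it follows that

$$c(u)^2\le e^{u^2}c(0)\,c(2u)\le e\,(1+2d)\,c(0)\to0.$$

By (5), $E_0[e^{uY}\mid D_n]\to e^{u^2/2}$ for $|u|\le1$. Convergence of moment generating functions to that of $N(0,1)$ on a neighborhood of zero implies convergence in distribution (Curtiss, 1942). As $P(D_n)\to1$, we obtain $v^TZ_n\to N(0,1)$ for every unit vector $v$. Hence $Z_n\to N(0,{\rm Id})$. ∎

**Proof of Lemma 2.** Let $F_n$ be the event that $r_n(0)>0$, $\eta_n\le1/2$, and $\Lambda_n(\pm e_k)\le2\log n$ for all coordinate vectors $e_k$. Each $e^{\Lambda_n(\pm e_k)}$ has mean one, so by Markov's inequality the last requirement fails with probability at most $2p/n^2$. Thus $P(F_n)\to1$. If the hypotheses hold almost surely, the Borel–Cantelli lemma shows that almost surely $F_n$ occurs for all large $n$. We work on $F_n$.

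By (4) at $x=0$, we have $|Z_n|=O(\log n)$. On the sphere $|h|=4|Z_n|+1$, the same inequality gives $\Lambda_n(h)\le|Z_n||h|-|h|^2/4<0$. The concave function $\Lambda_n$, which vanishes at zero, therefore has its global maximum at a point $T_n=\sqrt n\,\tilde\theta_S$ with

$$|T_n|\le4|Z_n|+1=O(\log n),\qquad\nabla\Lambda_n(T_n)=0. \tag{6}$$

Let $K_n(t)=\Lambda_n(T_n+t)-\Lambda_n(T_n)$. By (4) at $x=T_n$, we have $K_n(t)\to-|t|^2/2$ for each $t$. Also $K_n(t)\le-|t|^2/4$ for $|t|\le4$, so the maximizer is unique. For $|t|>4$, concavity gives $K_n(t)\le(|t|/4)K_n(4t/|t|)\le-|t|$. Hence

$$e^{K_n(t)}\le e^{1-|t|}\qquad\text{for all }t. \tag{7}$$

The density in (3) is proportional to $w_ne^{K_n}$. It is therefore enough to prove that

$$\int\left|w_n(t)e^{K_n(t)}-e^{-|t|^2/2}\right|dt\to0, \tag{8}$$

since the normalizing constants then converge as well.

Let $R_n=\{t:|T_n+t|<\delta\sqrt n\}$. By Condition B, $w_n$ is bounded on $R_n$ and tends to one. By (7) and dominated convergence, (8) holds with $w_n\mathbb 1_{R_n}$ in place of $w_n$. In the almost sure case this argument is pathwise, with Fubini's theorem handling the null sets indexed by $t$. For convergence in probability, apply it to the expectation over $F_n\cap\{\sup_{\mathcal P_0}r_n/r_n(0)\le C\}$, and then let $C\to\infty$.

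Outside $R_n$, (6) gives $|t|\ge\delta\sqrt n/2$. If $r_n$ is a density, the remaining mass is at most

$$e^{1-\delta\sqrt n/2}\int w_n(t)\,dt=\frac{n^{p/2}e^{1-\delta\sqrt n/2}}{r_n(0)}\to0$$

by Assumption 9. If $r_n$ is constant, the remaining mass tends to zero directly by (7). ∎

**Proof of Theorem 2.** (i) On $F_n$, integrate the Hessian along the segment from $0$ to $T_n$. By (6),

$$|T_n-Z_n|\le\eta_n|T_n|\le\eta_n(4|Z_n|+1).$$

Lemma 1 now gives $T_n\to N(0,{\rm Id})$, and Lemma 2 gives the conditional limit.

(ii) Multiplying $V$ and $W$ by $\sqrt n$ changes none of $\Gamma_\alpha$, $\Delta$ and $j$. By (i) and symmetry of the normal law, $G^*$ and $G$ then converge to the distribution function of $g(Z)$ with $Z$ standard normal. This limit is continuous, so the convergence is uniform. Thus $j\to0$ and $\Delta\to0$ in probability, and Theorem 1 applies.

(iii) Fix a large $n$ and data in $F_n$. As $s\to s_{\rm obs}$, the concave functions

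$$k_s(t)=\log f_n(s;\tilde\theta_S+t/\sqrt n)-\log f_n(s;\tilde\theta_S)$$

converge pointwise to $K_n$. Pointwise convergence of finite concave functions to a finite limit on an open convex set is uniform on compact subsets (Rockafellar, 1970, Theorem 10.8). So, for $s$ near $s_{\rm obs}$, we have $k_s\le2$ on $|t|\le4$ and $k_s\le-2$ on $|t|=4$. As in (7), $k_s(t)\le4-|t|/2$ for all $t$.

Divide (1) by the volume of the $\varepsilon$-ball. Dominated convergence shows that the law (1) tends in total variation to the zero-tolerance law. Writing $\Delta_\varepsilon$ for $\Delta$ at tolerance $\varepsilon$, we obtain for each $\gamma>0$

$$\limsup_{\varepsilon\to0}P(\Delta_\varepsilon>\gamma)\le P(\Delta_0\ge\gamma)+P(F_n^c).$$

The right side tends to zero as $n\to\infty$. Apply (2) and let $\gamma\to0$. ∎
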